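\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,stmaryrd,amsmath,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\defas}{\triangleq}
\newcommand{\conv}{\star}
\newcommand{\ent}{\mathtt{h}}
\newcommand{\BP}{\text{\tiny BP}}
\newcommand{\MAP}{\text{\tiny MAP}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The Area Bound Is Tight for All Regular LDPC Ensembles over the Gaussian Channel}
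\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized area theorem yields an upper bound on the maximum a posteriori
threshold of an LDPC ensemble. Its authors conjectured that the bound is tight for
regular ensembles, and this has been established for large degrees when the check
degree is even. We prove the conjecture on the binary-input Gaussian channel for all
degrees $2\le l<r$, and we determine the limiting conditional entropy at every noise
level. If $l\ne3$, or if $r\le5$, the result holds for every smooth, degraded and
complete family of what we call unimodal channels. This class includes Gaussian
channels with arbitrary fading known at the receiver, but not the binary symmetric
channel. The main tool is a moment inequality, derived from Pr\'ekopa's theorem,
which holds for every bit of every linear code used over unimodal channels. It allows
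us to show that no fixed point of density evolution that a code can realize has more
entropy than both the error-free fixed point and the one reached by belief
propagation.
\end{abstract}

\begin{IEEEkeywords}
belief propagation, maximum a posteriori, threshold, Area Theorem, GEXIT curve,
Maxwell construction, log-concavity
\end{IEEEkeywords}

\section{Introduction}

M\'easson, Montanari, Richardson and Urbanke \cite{MMRU} showed how to turn density
evolution, which describes the belief propagation (BP) decoder, into a converse for
the maximum a posteriori (MAP) decoder. One integrates the BP GEXIT curve, starting
from the useless channel, until the area equals the rate. The channel at which this
happens bounds the MAP threshold from above. We refer to this result as the {\em area
bound}. For irregular ensembles it can be strict, already over the binary erasure
channel (BEC) \cite{MMU}. For regular ensembles it was conjectured in \cite{MMRU} to
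be tight, and this is one of the open problems with which that paper ends.

Several results point in this direction. Montanari \cite{Mon05} and Kudekar and Macris
\cite{KM} bounded the conditional entropy from below by the replica symmetric
functional. Kudekar, Richardson and Urbanke \cite{KRU} proved that spatially coupled
regular ensembles decode up to the area bound, provided that the degrees are large
enough for the given rate. Giurgiu, Macris and Urbanke \cite{GMU} proved that coupling
does not change the conditional entropy if the check degree is even. They concluded
that the area bound is tight for large degrees and even check degree, over general
binary memoryless symmetric (BMS) channels. This is the earlier result closest to
ours. For even check degree, \cite{GMU} and the work of Kumar, Young, Macris and
Pfister \cite{KYMP} also identify the MAP threshold with the potential threshold,
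which is defined by an optimization over all densities.

The obstacle for general degrees is that little is known about the fixed points of
density evolution. The area bound sees only the fixed point reached by BP. It fails to
be tight if the MAP decoder is described by some other nontrivial fixed point. In
\cite{KRU} such fixed points are controlled by estimates which need large degrees at
fixed rate. They do not apply, for instance, when the variable degree is fixed and the
rate tends to one.

\subsection{Overview of Results}

We prove that over the binary-input additive white Gaussian noise channel (BAWGNC) the
area bound is tight for every $(l,r)$-regular ensemble with $2\le l<r$. There is no
condition on the rate, on the size of the degrees, or on their parity. Unless $l=3$
and $r\ge6$, the same holds for all smooth, degraded and complete families of {\em
unimodal} channels (Definition~\ref{def:unimodal}). We make no claim about other BMS
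channels, and in particular none about the binary symmetric channel (BSC).

We do not classify the fixed points. Instead we restrict attention to the densities
that can occur as the bit channel of some linear code. We show that for unimodal
channels the moments of such a density satisfy inequalities which do not depend on the
code (Theorem~\ref{theo:moments}). For $l\ge4$ these inequalities suffice to compare
any such fixed point with the one reached by BP. For $l=3$ we also use an identity
relating two fixed points, together with positive definiteness. This last case ends
with the evaluation of explicit elementary expressions for seven ranges of $r$. No
numerical density evolution is involved.

As a consequence, over the BAWGNC the soft bits computed by BP are asymptotically
exact at all but countably many noise levels above the MAP threshold.

\subsection{Paper Outline}

Section~\ref{sec:review} fixes the notation and states the main theorem.
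Section~\ref{sec:moments} proves the moment inequality. In Section~\ref{sec:upper} we
bound the conditional entropy from above in terms of a fixed point.
Sections~\ref{sec:positive} and \ref{sec:three} compare this fixed point with the BP
fixed point, and Section~\ref{sec:tight} completes the proof. The appendices contain a
cavity computation and some calculus.

\section{Review and Notations}\label{sec:review}

A BMS channel is described by the law $\sa$ of {\em half} its log-likelihood ratio,
$u\in(-\infty,\infty]$, given the input $+1$. We call $\sa$ a density. The useless and
the perfect channel are $\Delta_0$ and $\Delta_\infty$. The convolutions at variable
and check nodes are $\conv$ and $\boxast$, and $\sa\prec\sfb$ means that $\sfb$ is
degraded with respect to $\sa$. The entropy of the channel in bits is $H(\sa)$.

With a density $\sa$ we associate the numbers
\[
a_k\defas1-\E_{\sa}\bigl[\tanh^{2k}u\bigr],\qquad k\ge1,
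\]
always written with the corresponding italic letter. Thus $a_1$ is the minimum
mean-square error (MMSE), and $0\le a_1\le a_2\le\dots\le1$. We use the following
standard facts, see \cite[Ch.~4]{RU} and \cite[Sec.~II]{KYMP}. The set of densities is
weakly compact, and $\conv$, $\boxast$ and $H$ are continuous. The sequence $(a_k)$
determines $\sa$, and $\sa\prec\sfb$ implies $a_k\le b_k$. The numbers $1-a_k$ multiply
under $\boxast$. Finally,
\begin{equation}\label{eq:series}
H(\sa)=\sum_{k\ge1}\gamma_ka_k,\qquad H(\sa\conv\sfb)=\sum_{k\ge1}\gamma_ka_kb_k,\qquad
\gamma_k\defas\frac1{2k(2k-1)\ln2},\qquad\sum_{k\ge1}\gamma_k=1.
\end{equation}

Fix integers $2\le l<r$ and let $R\defas1-l/r$. Codes of length $n$ are drawn from the
standard $(l,r)$-regular ensemble \cite{RU}, $X$ is a uniformly random codeword, and
$Y$ is the channel output. Density evolution for the channel $\sfc$ is the map
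\[
T\sx\defas\sfc\conv\sy^{\conv(l-1)},\qquad\text{where }\sy\defas\sx^{\boxast(r-1)}.
\]
Note that $y_k=y(x_k)$ with $y(t)\defas1-(1-t)^{r-1}$. The iterates $T^\ell\Delta_0$
converge to the BP fixed point $\sx^{\BP}$, and every fixed point $\sx$ satisfies
$\sx\prec\sx^{\BP}$. We need the replica symmetric functional $\Phi$ \cite{Mon05} and
the form $\Psi$ which it takes at fixed points \cite{KRU,KYMP}:
\begin{align}
\Phi(\sx;\sfc)&\defas H(\sfc\conv\sy^{\conv l})-lH(\sy)+\Bigl(l-\frac lr\Bigr)H(\sx^{\boxast r}),
\label{eq:Phi}\\
\Psi(\sx)&\defas\sum_{k\ge1}\gamma_kP(x_k),\qquad
P(t)\defas t+(l-1)t(1-t)^{r-1}-\frac lr\bigl(1-(1-t)^r\bigr).\label{eq:Psi}
\end{align}
Here $P$ is the trial entropy of the BEC \cite{MMU}. If $T\sx=\sx$, then
$\sfc\conv\sy^{\conv l}=\sx\conv\sy$, and (\ref{eq:series}) gives
$\Phi(\sx;\sfc)=\Psi(\sx)$.

Let $\{\sfc_\ent\}_{\ent\in[0,1]}$, with $H(\sfc_\ent)=\ent$, be a smooth, degraded and
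complete family in the sense of \cite{MMRU}. The BP GEXIT function $g^{\BP}(\ent)$ is
the derivative of $\ent'\mapsto H(\sfc_{\ent'}\conv\sy^{\conv l})$ at $\ent'=\ent$,
where $\sy$ is formed from the BP fixed point $\sx^{\BP}_\ent$ of $\sfc_\ent$. The area
bound \cite[Theorem~5]{MMRU} states that, if the rate converges to $R$, then
\begin{equation}\label{eq:areabound}
\liminf_{n\to\infty}\frac1n\E\,H(X|Y(\ent))\ge R-\int_\ent^1g^{\BP}(\ent')\,\de\ent'.
\end{equation}
The MAP threshold $\ent^{\MAP}$ is the infimum of the $\ent$ at which the left side is
positive. Hence $\ent^{\MAP}\le\overline\ent$, where $\overline\ent$ is the largest
zero of the right side.

For a density $\sa$, let $\tilde\sa(\de u)\defas e^{-u}\sa(\de u)$. This is a finite
even measure on $\R$. Its total mass is the Bhattacharyya parameter
$B(\sa)=\E_\sa[\sech u]$. The operation $\conv$ corresponds to the ordinary convolution
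$*$ of these measures.

\begin{definition}[Unimodal Channel]\label{def:unimodal}
A BMS channel $\sfc$ is {\em unimodal} if $\tilde\sfc$ is the sum of a (possibly zero)
atom at $0$ and of a measure whose Lebesgue density is non-increasing in $|u|$.
\end{definition}

\begin{example}
For the BAWGNC $Y=\sqrt\lambda X+N$, with $N$ standard normal, $\tilde\sfc$ is
$e^{-\lambda/2}$ times the centered normal law of variance $\lambda$. So this channel
is unimodal, as are $\Delta_0$ and $\Delta_\infty$. Mixtures of unimodal densities are
unimodal. This covers the BEC, and Gaussian noise with any memoryless fading known at
the receiver. The BSC with crossover probability in $(0,\frac12)$ is not unimodal.
\end{example}

\begin{theorem}[Tightness of the Area Bound]\label{theo:main}
Let $2\le l<r$, and assume one of the following.
\begin{itemize}
\item[(i)] $\{\sfc_\ent\}$ is the BAWGNC family.
\item[(ii)] $\{\sfc_\ent\}$ is a smooth, degraded and complete family of unimodal
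channels, and $l\ne3$ or $r\le5$.
\end{itemize}
Then for every $\ent\in[0,1]$
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\E\,H(X|Y(\ent))
=\max\Bigl\{0,\;R-\int_\ent^1g^{\BP}(\ent')\,\de\ent'\Bigr\}
=\max\bigl\{0,\Psi(\sx^{\BP}_\ent)\bigr\}.
\end{equation}
In particular, $\ent^{\MAP}=\overline\ent$.
\end{theorem}

\section{Linear Codes over Unimodal Channels}\label{sec:moments}

\begin{definition}[Realizable Densities]
Let $W$ be uniform on a finite vector space over $\F_2$. Let $U,\ell_1,\dots,\ell_N$ be
linear forms, $U\ne0$, and let $Y_i$ be the result of passing $\ell_i(W)$ through a
unimodal channel, independently for each $i$. The channel from $U(W)$ to
$(Y_1,\dots,Y_N)$ is a BMS channel. We denote by $\cG$ the closed convex hull of the
densities of all such channels.
\end{definition}

The set $\cG$ is compact and contains all unimodal densities. It is closed under
$\boxast$: take two independent systems and the form $U+U'$. It is closed under
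$\conv$: reveal $U+U'$ through $\Delta_\infty$ and take the form $U$. Hence, if $\sfc$
is unimodal, $T$ maps $\cG$ into itself and $\sx^{\BP}\in\cG$.

We study a density through its {\em profile}
\begin{equation}\label{eq:profile}
\varphi_\sa(v)\defas\frac12\int e^{-|u-v|}\,\tilde\sa(\de u)
=\frac12\int\min\{e^{-v}p_0,\,e^{v}p_1\},\qquad v\in\R,
\end{equation}
where $p_0,p_1$ are the output laws of the channel for the two inputs. The profile is
even and integrable, with $\int\varphi_\sa=B(\sa)$, and it is affine and weakly
continuous in $\sa$. The last expression in (\ref{eq:profile}) is a Bayes risk, so
$\sa\prec\sfb$ implies $\varphi_\sa\le\varphi_\sfb$. In the sense of distributions,
$\tilde\sa=(1-\partial^2)\varphi_\sa$. For a smooth $f$ one has
\[
(1-\partial^2)\bigl[\cosh u\,f(\tanh u)\bigr]=-\sech^3u\,f''(\tanh u).
\]
Since $a_k=\int\cosh u\,(1-\tanh^{2k}u)\,\tilde\sa(\de u)$, two integrations by parts
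and then (\ref{eq:series}) give
\begin{equation}\label{eq:kernels}
a_k=2k(2k-1)\int\varphi_\sa(u)\sech^3u\,\tanh^{2k-2}u\,\de u,\qquad
H(\sa)=\frac1{\ln2}\int\varphi_\sa(u)\sech u\,\de u.
\end{equation}
The total mass of the $k$th kernel is
\[
\int\cosh u\,(1-\tanh^{2k}u)\,\de u=\pi\sum_{j=0}^{k-1}\binom{2j}j4^{-j}=\pi\kappa_k,
\qquad\kappa_k\defas2k\binom{2k}k4^{-k}.
\]
Thus $\kappa_1=1$ and $\kappa_2=3/2$.

\begin{theorem}[Moment Inequality]\label{theo:moments}
If $\sa\in\cG$, then $\varphi_\sa(v)$ is non-increasing in $|v|$, and $a_k/\kappa_k$ is
non-increasing in $k$.
\end{theorem}

\begin{IEEEproof}
The first property is preserved by mixtures and by weak limits. A unimodal channel is a
mixture, with the state known at the receiver, of $\Delta_0$, of $\Delta_\infty$, and of
channels for which $\tilde\sfc$ is a multiple of Lebesgue measure on a symmetric
interval. We may therefore assume that every observation is of one of these kinds.
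Useless observations are dropped. Perfect observations confine $W$ to a coset of a
subspace $V$, and by symmetry we may take it to be $V$. If $U$ vanishes on $V$, then
$\varphi_\sa=0$.

Otherwise, let $\chi_i\defas(-1)^{\ell_i}$. The vector $u$ of the remaining outputs
ranges over a symmetric box $\mathcal B$. Given $U(W)=j$, its Lebesgue density is, up to
a constant independent of $j$,
\[
Z_j(u)\defas\sum_{w\in V:\,U(w)=j}\exp\Bigl(\sum_iu_i\chi_i(w)\Bigr).
\]
Sort the terms of the product $Z_0Z_1$ by the difference $\tau$ of the two words:
\[
Z_0Z_1=\sum_{\tau\in V:\,U(\tau)=1}N_\tau,\qquad
N_\tau(u)\defas\sum_{w\in V:\,U(w)=0}\exp\Bigl(\sum_iu_i\chi_i(w)\bigl(1+\chi_i(\tau)\bigr)\Bigr).
\]
A minimum of two positive numbers is their product divided by their maximum. Hence
$\varphi_\sa(v)$ is a constant multiple of
\[
\sum_\tau\int_{\mathcal B}\frac{N_\tau(u)}{\max\{e^{-v}Z_0(u),\,e^vZ_1(u)\}}\,\de u .
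\]
Fix $\tau$, let $S\defas\{i:\chi_i(\tau)=-1\}$, and fix the coordinates of $u$ outside
$S$. The numerator does not depend on $u_S$. The denominator is log-convex in
$(u_S,v)$. Changing the sign of $u_S$ exchanges $Z_0$ and $Z_1$, so the denominator is
also invariant under $(u_S,v)\mapsto(-u_S,-v)$. Pr\'ekopa's theorem \cite{Pre} states
that marginals of log-concave functions are log-concave. Therefore the integral over
$u_S$ is an even log-concave function of $v$, and so it is non-increasing in $|v|$.
Integrating over the other coordinates and summing over $\tau$ proves the first claim.

By (\ref{eq:kernels}), $a_k/(\pi\kappa_k)$ is the mean of $\varphi_\sa$ under the
probability density proportional to $\sech^3u\,\tanh^{2k-2}u$ on $[0,\infty)$. These
laws increase with $k$ in the likelihood ratio order. The second claim follows.
\end{IEEEproof}

Discussion: A general density satisfies only $a_k\le ka_1$, and a BSC with small
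crossover probability nearly attains this bound. Theorem~\ref{theo:moments} replaces
$k$ by $\kappa_k\le2\sqrt{k/\pi}$. The difference matters at high rates, because
$\sum_k\gamma_kk$ diverges whereas $\sum_k\gamma_k\kappa_k=1/\ln2$. In particular, for
any linear code over a unimodal channel, the posterior entropy of a bit in nats is at
most its MMSE.

\section{An Upper Bound on the Conditional Entropy}\label{sec:upper}

For a unimodal channel $\sfc$ define $\Theta(\sfc)\defas\max_{\sx\in\cG}\Phi(\sx;\sfc)$.

\begin{lemma}[Cavity Bound]\label{lem:cavity}
If $\sfc$ is unimodal, then $\limsup_{n\to\infty}\frac1n\E\,H(X|Y)\le\Theta(\sfc)$.
\end{lemma}

The proof, in Appendix~\ref{app:cavity}, adapts known techniques. What we need from it
is that the trial density lies in $\cG$. It uses no interpolation, which is why the
parity of $r$ plays no role. The next lemma rests on the formula for the derivative of
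the potential in \cite{KYMP}.

\begin{lemma}[Maximizers Are Fixed Points]\label{lem:fixed}
If $\sfc$ is unimodal, then $\Theta(\sfc)=\max\{\Psi(\sx):\sx\in\cG,\ T\sx=\sx\}$.
\end{lemma}

\begin{IEEEproof}
Let $\sx$ maximize $\Phi$ on $\cG$. For $t\in[0,1]$ the density
$\sx^t\defas(1-t)\sx+tT\sx$ lies in $\cG$. By (\ref{eq:series}) and (\ref{eq:Phi}),
\[
\frac{\de}{\de t}\Phi(\sx^t;\sfc)
=l\sum_k\gamma_k\,y'(x^t_k)\bigl((T\sx^t)_k-x^t_k\bigr)\bigl((T\sx)_k-x_k\bigr).
\]
If $\sx\ne\Delta_0$, then $y'(x_k)>0$ for all $k$. The derivative at $t=0$ is then
positive unless $T\sx=\sx$. If $\sx=\Delta_0\ne\sfc$, then $T\sx=\sfc$ and
$(T\sx^t)_k\le c_k<x^t_k<1$ for $0<t<1$. The derivative is then positive on $(0,1)$,
which is impossible. If $\sx=\Delta_0=\sfc$, then $T\sx=\sx$.
\end{IEEEproof}

Most of the remaining work goes into the following statement.

\begin{theorem}[Dominance of the BP Fixed Point]\label{theo:dominance}
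Let $\sfc$ be a unimodal channel. If $l=3$ and $r\ge6$, assume that it is a BAWGNC. Then
every fixed point $\sx\in\cG$ with $\Psi(\sx)>0$ satisfies
$\Psi(\sx)\le\Psi(\sx^{\BP})$.
\end{theorem}

\section{Densities of Positive Entropy}\label{sec:positive}

We have
\begin{equation}\label{eq:Pprime}
P'(t)=y(t)-(l-1)ty'(t)=1-(1-t)^{r-2}\bigl(1+((l-1)(r-1)-1)t\bigr).
\end{equation}
If $l=2$, then $P'\ge0$ because $y$ is concave. Since $x_k\le x^{\BP}_k$,
Theorem~\ref{theo:dominance} follows in this case. Assume from now on that $l\ge3$.

To treat all $r$ together we compare $P$ with its high-rate limit
\[
Q(a)\defas a-l+\bigl(l+(l-1)a\bigr)e^{-a},\qquad Q'(a)=1-\bigl(1+(l-1)a\bigr)e^{-a}.
\]
Let $a_*$ be the positive root of $e^a=1+(l-1)a$. Then $Q$ decreases on $[0,a_*]$, and
it is increasing and convex on $[a_*,\infty)$. With $E_1$ the exponential integral, put
\[
I(a)\defas\int_a^\infty\frac{Q'(b)}{b^2}\,\de b=\frac{1-e^{-a}}a-(l-2)E_1(a).
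\]
The following elementary facts are proved in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
\begin{itemize}
\item[(a)] There is $t_*\in(0,1)$ such that $P$ decreases on $[0,t_*]$ and is increasing
and convex on $[t_*,1]$. If $P(\xi)\le0$, then $P(t)/t^2$ is non-decreasing on
$(0,\xi]$.
\item[(b)] $rP(a/r)\le Q(a)$ for $5/4\le a\le r$. If $l=3$ and $r\ge6$, this holds for
$0.83\le a\le r$.
\item[(c)] For all $w\ge1$, $\ 0.44/w\le\sum_k\gamma_k(\kappa_k-w)_+\le0.468/w$.
\end{itemize}
\end{lemma}

If a fixed point has $x_1\ge t_*$, then $t_*\le x_k\le x^{\BP}_k$ for all $k$, and so
$\Psi(\sx)\le\Psi(\sx^{\BP})$. It remains to deal with the following densities.

\begin{definition}[Exceptional Density]
A density $\sx\in\cG$ is {\em exceptional} if $\Psi(\sx)>0$ and $x_1<t_*$. A number
$\xi\in(0,1)$ is a {\em barrier} if every exceptional density satisfies
$x_2>\frac32\xi$, and hence, by Theorem~\ref{theo:moments}, $x_1>\xi$.
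\end{definition}

If some $\xi\ge t_*$ is a barrier, there are no exceptional densities.

\begin{lemma}[Barrier Criterion]\label{lem:barrier}
Let $\xi\in(0,1)$. Let $M$ be convex on $[0,1]$, with $M=0$ on $[0,\xi]$ and $M'\le1$.
Suppose that $P\le-q\xi^2+M$ on $[\xi,1]$, where
\begin{equation}\label{eq:criterion}
q\ge0.468\int_0^1\frac{M'(t)}{t^2}\,\de t+0.028 .
\end{equation}
Then $\xi$ is a barrier.
\end{lemma}

\begin{IEEEproof}
Suppose that $\sx$ is exceptional and $\rho\defas x_2/\kappa_2\le\xi$. Note that
$\rho>0$, since $\Psi(\Delta_\infty)=0$. By Theorem~\ref{theo:moments}, $\rho\le x_1$,
and $\rho\le x_k\le\min\{1,\kappa_k\rho\}$ for $k\ge2$. As $P(\xi)\le-q\xi^2<0$,
Lemma~\ref{lem:calculus}(a) gives $P(t)\le-qt^2$ on $[0,\xi]$. Hence
$P\le-q\rho^2+M$ on $[\rho,1]$. Moreover $P(x_1)\le P(\rho)\le-q\rho^2$, because
$x_1<t_*$. Extend $M$ to $[1,\infty)$ with slope one, which keeps it convex. Then
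\[
\Psi(\sx)\le-q\rho^2+\sum_k\gamma_kM(\min\{1,\kappa_k\rho\})
=-q\rho^2+\sum_k\gamma_kM(\kappa_k\rho)-\sum_k\gamma_k(\kappa_k\rho-1)_+ .
\]
Write $M(t)=\int(t-b)_+\,\de M'(b)$, where the measure $\de M'$ is carried by
$b\ge\xi\ge\rho$. By Lemma~\ref{lem:calculus}(c), the first sum on the right is at most
\[
0.468\rho^2\int\frac{\de M'(b)}b=0.468\rho^2\Bigl(\int_0^1\frac{M'(t)}{t^2}\,\de t+1\Bigr),
\]
and the second is at least $0.44\rho^2$. Thus $\Psi(\sx)\le0$, a contradiction.
\end{IEEEproof}

\begin{corollary}\label{cor:barrier}
Let $r\ge5$, and let $\alpha<r$ lie in the range of Lemma~\ref{lem:calculus}(b). If
\begin{equation}\label{eq:criterionQ}
-\frac{Q(\alpha)}{\alpha^2}+\frac{0.43}r\ge0.468\,I(a_*),
\end{equation}
then $\alpha/r$ is a barrier.
\end{corollary}

\begin{IEEEproof}
Let $M'(t)=Q'(rt)$ for $rt>\max\{\alpha,a_*\}$, let $M=0$ elsewhere, and take
$q=-rQ(\alpha)/\alpha^2$. The required bound on $P$ follows from
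Lemma~\ref{lem:calculus}(b). The integral in (\ref{eq:criterion}) is at most
$rI(a_*)-rI(r)$, and $rI(r)\ge1-(l-1)e^{-r}\ge1-3e^{-5}>0.979$. Finally,
$0.468\cdot0.979-0.028>0.43$.
\end{IEEEproof}

We will use several times the expansion
\begin{equation}\label{eq:log}
\ln\Bigl(1-\frac as\Bigr)^{s-b}=-a+\sum_{j\ge1}\Bigl(\frac as\Bigr)^j\Bigl(\frac bj-\frac a{j+1}\Bigr),
\qquad0\le a<s .
\end{equation}

\begin{lemma}\label{lem:none}
If $l\ge4$, or if $l=3$ and $r\le5$, there are no exceptional densities. For
$(l,r)=(3,6)$, the number $1/4$ is a barrier.
\end{lemma}

\begin{IEEEproof}
Let $l\ge4$. Put $s\defas r-l/(l-1)=r(1-\epsilon)$, so that $\epsilon=l/((l-1)r)$, and
put $b\defas(l-2)/(l-1)$. We have $a_*=1.9038\ldots$ for $l=4$ and $a_*>2.33$ for
$l\ge5$. Hence $a_*\ge2b$. Also $a_*\le l-1<s$, since $e^a\ge1+a^2$. By
(\ref{eq:Pprime}) and (\ref{eq:log}),
\[
P'(a_*/s)=1-e^{a_*}(1-a_*/s)^{s-b}\ge0 .
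\]
Thus $a_*/s\ge t_*$, and it suffices to verify (\ref{eq:criterionQ}) for
$\alpha\defas a_*/(1-\epsilon)$.

The equation for $a_*$ gives
\[
\theta\defas-\frac{Q(a_*)}{a_*}=\Bigl(\frac{\sinh(a_*/2)}{a_*/2}\Bigr)^2-1,\qquad
\sigma\defas a_*Q''(a_*)=a_*-1+e^{-a_*}.
\]
The function $Q''$ decreases on $[1+b,\infty)$, and $a_*>1+b$. Hence
$Q(\alpha)\le Q(a_*)+Q''(a_*)(\alpha-a_*)^2/2$. So $a_*$ times the left side of
(\ref{eq:criterionQ}) is at least
\begin{equation}\label{eq:lfour}
\theta(1-\epsilon)^2-\frac\sigma2\epsilon^2+0.43\,\frac{l-1}l\,a_*\epsilon .
\end{equation}
For $l=4$ we have $\theta>0.34$, $\sigma<1.06$ and $\epsilon\le4/15$. Then
(\ref{eq:lfour}) is at least $0.34-0.07\epsilon-0.19\epsilon^2>0.30$. On the other hand
$E_1(a_*)>0.0558$, so that $0.468\,a_*I(a_*)<0.468\cdot0.64<0.30$.

For $l\ge5$ we have $\theta>0.54$, $\sigma<a_*-0.9$ and $\epsilon\le5/24$. Then
(\ref{eq:lfour}) is at least
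\[
0.54(1-\epsilon)^2+0.45\epsilon^2+2.33\,\epsilon\,(0.344-\epsilon/2)
\ge0.54-0.28\epsilon-0.18\epsilon^2>0.47,
\]
whereas $a_*I(a_*)\le1$. This proves the claim for $l\ge4$.

For $l=3$ and $r\le6$ apply Lemma~\ref{lem:barrier} with $M'=(P')_+$, with some
$\xi\le t_*$, and with $q=-P(\xi)/\xi^2$. The following values satisfy
(\ref{eq:criterion}).
\begin{center}
\begin{tabular}{clcccc}
$r$&$P'(t)$&$t_*$&$\int_{t_*}^1P'(t)t^{-2}\de t$&$\xi$&$q$\\ \hline
$4$&$-3t+9t^2-5t^3$&$0.4417\ldots$&$<0.57$&$t_*$&$>0.41$\\
$5$&$-4t+18t^2-20t^3+7t^4$&$0.3280\ldots$&$<0.97$&$t_*$&$>0.51$\\
$6$&$-5t+30t^2-50t^3+35t^4-9t^5$&$0.2605\ldots$&$<1.38$&$1/4$&$>0.677$
\end{tabular}
\end{center}
\end{IEEEproof}

Theorem~\ref{theo:dominance} is now proved unless $l=3$ and $r\ge6$.

\section{Variable Degree Three}\label{sec:three}

Throughout this section $l=3$ and $r\ge6$. The barriers that we obtain now lie below
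$t_*$, so that $P$ need not increase between $x_1$ and $x_1^{\BP}$. We make up for this
by using both fixed-point equations. For $\omega>0$ let
\[
\eta(\omega)\defas\max_{L\ge0}e^{-2L}\Bigl(\frac\omega2L^2-(1-\omega)L\Bigr).
\]
This function is non-decreasing, and $\eta(0.6)<0.008$, $\eta(0.68)<0.015$,
$\eta(0.76)<0.025$.

\begin{lemma}[Comparison of Two Fixed Points]\label{lem:two}
Let $\sfc$ be the BAWGNC with parameter $0<\lambda<\infty$, and let
$\omega\ge1/(\lambda+\frac13)$. Let $\sx\prec\hat\sx$ be fixed points. Put
\[
S_1\defas\sum_k\frac{\kappa_k^{3/2}(1-x_k)^{r-3/2}}{2k(2k-1)},\qquad
S_2\defas\sum_k\frac{(1-x_k)^r}{2k(2k-1)} .
\]
If
\begin{equation}\label{eq:condition}
(1+\omega)\,S_1^{2/3}S_2^{1/3}\le\frac{r-2}{r-1}\bigl(y_1-\eta(\omega)\bigr),
\end{equation}
then $\Psi(\sx)\le\Psi(\hat\sx)$.
\end{lemma}

\begin{IEEEproof}
Let $\hat\sy\defas\hat\sx^{\boxast(r-1)}$, $\sd\defas\hat\sy-\sy$ and
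$d_k\defas\hat y_k-y_k\ge0$. Extending $H$ linearly, define
\[
D\defas H(\sfc\conv\sy\conv\sd\conv\sd),\qquad\hat D\defas H(\sfc\conv\hat\sy\conv\sd\conv\sd).
\]

{\em Step 1: an identity.} We have $\sx=\sfc\conv\sy\conv\sy$ and
$\hat\sx=\sfc\conv\hat\sy\conv\hat\sy$. By (\ref{eq:series}), the entropies of
$\sfc\conv\sy^{\conv(3-j)}\conv\hat\sy^{\conv j}$ for $j=0,1,2,3$ are therefore the
$\gamma$-weighted sums of $x_ky_k$, $x_k\hat y_k$, $\hat x_ky_k$ and
$\hat x_k\hat y_k$. Consequently
\[
\hat D+D=\sum_k\gamma_kN_k,\quad N_k\defas(\hat x_k-x_k)d_k,\qquad
\hat D-D=\sum_k\gamma_k\bigl(\hat x_k\hat y_k-3\hat x_ky_k+3x_k\hat y_k-x_ky_k\bigr).
\]
Let $\psi(v)\defas1-(1-v)^{1/(r-1)}$ be the inverse of $y(\cdot)$. By
(\ref{eq:Pprime}), $P(t)=ty(t)-3\int_0^{y(t)}\psi$. Substituting this into
(\ref{eq:Psi}) gives
\begin{equation}\label{eq:identity}
2\bigl(\Psi(\hat\sx)-\Psi(\sx)\bigr)=\sum_k\gamma_kA_k-(\hat D-D),\qquad
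A_k\defas3(x_k+\hat x_k)d_k-6\int_{y_k}^{\hat y_k}\psi .
\end{equation}
The Taylor coefficients $\psi_j$, $j\ge1$, of $\psi$ at $y_k<1$ are positive. We have
$N_k=\sum_{j\ge1}\psi_jd_k^{j+1}$ and
$A_k=\sum_{j\ge1}\bigl(3-\frac6{j+1}\bigr)\psi_jd_k^{j+1}$. Hence
\begin{equation}\label{eq:taylor}
2A_k\ge\psi''(y_k)d_k^3,\qquad N_k-A_k\le\psi'(y_k)d_k^2 .
\end{equation}

{\em Step 2: comparison of $\hat D$ with $D$.} Let
$\varphi\defas\varphi_{\hat\sy}-\varphi_\sy$. This function is even and non-negative,
and $\tilde\sd=(1-\partial^2)\varphi$. Since $(1-\partial^2)\sech=2\sech^3$, the second
formula in (\ref{eq:kernels}) yields
\[
D=\int F\,\de\tilde\sy=\E_\sy[F(u)\sech u],\qquad\hat D-D=\int(F-F'')\,\varphi,\qquad
F\defas\frac2{\ln2}\,\sech^3*\,\tilde\sfc*\varphi*\varphi .
\]
We need two properties of the smooth even function $F$.

First, $F(v)e^{\omega v^2/2}$ is log-convex. Indeed, with $\vartheta=1/(1+3\lambda)$,
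\[
(\sech^3*\,\tilde\sfc)(v)=\int\sech^3(\vartheta v-w)\,\tilde\sfc\bigl((1-\vartheta)v+w\bigr)\,\de w .
\]
The second derivative in $v$ of the logarithm of the integrand is at least
$-3\vartheta^2-(1-\vartheta)^2/\lambda=-1/(\lambda+\frac13)\ge-\omega$. This property is
preserved by translations and by non-negative mixtures. As $F$ is even, it follows that
$F(v)\ge F(0)e^{-\omega v^2/2}$ and $F''(0)\ge-\omega F(0)$.

Second, the Fourier transforms of $\sech$, of $\tilde\sfc$ and of $\varphi*\varphi$ are
non-negative. So are those of $\sech^3$, of $F$ and of $F-F''$. Therefore $F-F''$ is
largest at the origin, and $F-F''\le(1+\omega)F(0)$.

Let $L=\ln\cosh u$. Then $u^2\le2L+L^2$, because $\tanh u\ge u/\sqrt{1+u^2}$ for
$u\ge0$. Hence
\[
e^{-\omega u^2/2}\sech u\ge e^{-2L}\bigl(1+L-\omega u^2/2\bigr)\ge\sech^2u-\eta(\omega),
\]
and so $D\ge F(0)(y_1-\eta(\omega))$. Expanding $\sech u=\sqrt{1-\tanh^2u}$ in powers of
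$\tanh^2u$ gives $\int\varphi=B(\hat\sy)-B(\sy)=\ln2\sum_k\gamma_k\kappa_kd_k$. By
(\ref{eq:condition}), $y_1>\eta(\omega)$. Altogether,
\begin{equation}\label{eq:ratio}
\hat D-D\le\Lambda D,\qquad
\Lambda\defas\frac{(1+\omega)\ln2}{y_1-\eta(\omega)}\sum_k\gamma_k\kappa_kd_k .
\end{equation}

{\em Step 3: conclusion.} With $m_k\defas1-x_k$ we have $\psi'(y_k)=m_k^{2-r}/(r-1)$ and
$\psi''(y_k)=(r-2)m_k^{3-2r}/(r-1)^2$. Let $K\defas\sum_k\gamma_km_k^{3-2r}d_k^3$.
H\"older's inequality gives
\[
\sum_k\gamma_k\kappa_kd_k\le K^{1/3}\Bigl(\frac{S_1}{\ln2}\Bigr)^{2/3},\qquad
\sum_k\gamma_km_k^{2-r}d_k^2\le K^{2/3}\Bigl(\frac{S_2}{\ln2}\Bigr)^{1/3}.
\]
Together with (\ref{eq:condition}) and (\ref{eq:taylor}), this shows that
\[
\Lambda\sum_k\gamma_k(N_k-A_k)\le\frac{r-2}{(r-1)^2}\,K\le2\sum_k\gamma_kA_k .
\]
By (\ref{eq:ratio}) we now get
$(2+\Lambda)(\hat D-D)\le\Lambda(\hat D+D)\le(2+\Lambda)\sum_k\gamma_kA_k$. The claim
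follows from (\ref{eq:identity}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:dominance} for $l=3$, $r\ge6$]
Let $\sx$ be an exceptional fixed point. We verify (\ref{eq:condition}) and apply
Lemma~\ref{lem:two} with $\hat\sx=\sx^{\BP}$.

{\em The first two moments.} Take $\alpha$ from Table~\ref{tab:three} and put
$\xi=\alpha/r$. Then $\xi$ is a barrier. For $r=6$ this is Lemma~\ref{lem:none}. For the
other rows we use Corollary~\ref{cor:barrier}. Here $a_*=1.2564\ldots$ and
$I(a_*)<0.4245$, so the right side of (\ref{eq:criterionQ}) is less than $0.1987$. The
values of $-Q(\alpha)/\alpha^2$ in these rows exceed, in order,
\[
0.1397,\quad0.1458,\quad0.1606,\quad0.1762,\quad0.1832,\quad0.2003 .
\]
Adding $0.43/r$ gives more than $0.199$ in each case. Thus $x_1>\xi$ and
$x_2>\frac32\xi$.

{\em The higher moments.} We claim that $x_9>t_0\defas2.14/r$. Since $Q(2.14)<0$,
Lemma~\ref{lem:calculus} and $P'\le1$ give $P(t)\le(t-t_0)_+$ on $[0,1]$. Since
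$0.83/r\le x_1<t_*$, we also have $rP(x_1)\le Q(0.83)<-0.138$. If $x_9\le t_0$, then
$x_k\le t_0\max\{1,\kappa_k/\kappa_9\}$ for all $k$, by Theorem~\ref{theo:moments}. As
$\kappa_9>3.33$, Lemma~\ref{lem:calculus}(c) would give
\[
r\Psi(\sx)\le-0.138\,\gamma_1+0.468\cdot2.14/\kappa_9^2<-0.099+0.091<0 .
\]
This contradiction proves the claim.

{\em The sums $S_1$ and $S_2$.} The weight $\kappa_k^{3/2}/(2k(2k-1))$ equals $\frac12$
for $k=1$, and these weights add up to less than $0.424$ over $2\le k\le8$. Since
$\kappa_k\le2\sqrt{k/\pi}$, their sum over $k\ge9$ is at most
$\frac9{34}(2/\sqrt\pi)^{3/2}\int_{8.5}^\infty t^{-5/4}\de t<0.75$. Further,
$(1-t_0)^{r-3/2}\le0.14$. For $r=6$ this is a direct evaluation. For $r\ge7$, note that
$e^a(1-a/r)^{r-3/2}$ is largest at $a=3/2$. By (\ref{eq:log}) we obtain the bound
$e^{-0.64}(11/14)^{11/2}<0.14$. Hence
\begin{equation}\label{eq:Sbounds}
S_1\le\tfrac12(1-\xi)^{r-3/2}+0.424\bigl(1-\tfrac32\xi\bigr)^{r-3/2}+0.105,\qquad
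S_2\le\tfrac12(1-\xi)^r+0.194\bigl(1-\tfrac32\xi\bigr)^r,\qquad y_1\ge y(\xi).
\end{equation}

{\em The channel.} Two BSC observations with soft bits of modulus $s$ and $t$ have joint
MMSE $(1-s^2)(1-t^2)/(1-s^2t^2)$. Every BMS channel is a mixture of BSCs, so the MMSE is
supermultiplicative under $\conv$. Thus $x_1\ge c_1y(x_1)^2$. The derivative of
$t/y(t)^2$ has the sign of $P'(t)$, and $\xi<x_1<t_*$. Using $\sech u\ge e^{-u^2/2}$ in
$c_1=\int\sech u\,\tilde\sfc(\de u)$, we find
\begin{equation}\label{eq:snr}
\frac{e^{-\lambda/2}}{\sqrt{1+\lambda}}\le c_1\le\frac{\xi}{y(\xi)^2}.
\end{equation}
This bounds $\lambda$ from below. Also $\lambda<\infty$, since $\sx\ne\Delta_\infty$.

{\em Evaluation.} In each row of Table~\ref{tab:three} that covers several values of $r$
we have $\alpha\le1$. For such a fixed $\alpha$, (\ref{eq:log}) shows that the bound on
$S_1$ decreases with $r$, while $y(\xi)$ and the bound on $S_2$ increase. It therefore
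suffices to evaluate the bound on $S_2$ at the largest $r$ of the row (or in the limit
$r\to\infty$), and everything else at the smallest. The table lists the resulting bounds.
Its last two columns show that (\ref{eq:condition}) holds in every row.
\end{IEEEproof}

\begin{table}[htb]
\centering
\caption{Verification of (\ref{eq:condition}) from (\ref{eq:Sbounds}) and (\ref{eq:snr}).
Upper bounds are rounded up and lower bounds down.}
\label{tab:three}
\begin{tabular}{cccccccccc}
$r$&$\alpha$&$S_1\le$&$S_2\le$&$y_1\ge$&$\lambda\ge$&$\omega$&$\eta(\omega)\le$&left side $\le$&right side $\ge$\\ \hline
$6$&$1.5$&$0.294$&$0.101$&$0.762$&$0.99$&$0.76$&$0.025$&$0.363$&$0.589$\\
$7$&$1.1$&$0.397$&$0.181$&$0.641$&$1.15$&$0.68$&$0.015$&$0.514$&$0.521$\\
$8$&$1.07$&$0.401$&$0.191$&$0.633$&$1.34$&$0.60$&$0.008$&$0.502$&$0.535$\\
$9$--$11$&$1$&$0.420$&$0.214$&$0.610$&$1.49$&$0.55$&$0.008$&$0.521$&$0.526$\\
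$12$--$18$&$0.93$&$0.436$&$0.239$&$0.588$&$1.90$&$0.45$&$0.008$&$0.518$&$0.527$\\
$19$--$27$&$0.9$&$0.436$&$0.249$&$0.582$&$2.62$&$0.34$&$0.008$&$0.485$&$0.542$\\
$\ge28$&$0.83$&$0.458$&$0.274$&$0.556$&$3.20$&$0.29$&$0.008$&$0.498$&$0.527$
\end{tabular}
\end{table}

\section{Tightness and MAP Versus BP Marginals}\label{sec:tight}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Write $\Theta(\ent)\defas\Theta(\sfc_\ent)$. Both $\Delta_\infty$ and $\sx^{\BP}_\ent$
are fixed points in $\cG$, and $\Psi(\Delta_\infty)=0$. By Lemma~\ref{lem:fixed} and
Theorem~\ref{theo:dominance},
\[
\Theta(\ent)=\max\{0,\Psi(\sx^{\BP}_\ent)\}.
\]
In particular $\Theta(0)=0$ and $\Theta(1)=P(1)=R$.

By (\ref{eq:series}), for each $\sx$ the function $\ent\mapsto\Phi(\sx;\sfc_\ent)$ is
non-decreasing and $1$-Lipschitz. The set $\cG$ does not depend on $\ent$, so the same
is true of $\Theta$. Let $\ent_0$ be the largest zero of $\Theta$. For $\ent>\ent_0$,
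the function $\ent'\mapsto\Phi(\sx^{\BP}_\ent;\sfc_{\ent'})$ lies below $\Theta$ and
touches it at $\ent'=\ent$. Hence $\Theta'(\ent)=g^{\BP}(\ent)$ at every $\ent>\ent_0$
at which $\Theta$ is differentiable. Integrating,
\[
\Theta(\ent)=R-\int_\ent^1g^{\BP}(\ent')\,\de\ent',\qquad\ent\ge\ent_0 .
\]
It follows that $\ent_0=\overline\ent$. Since $g^{\BP}\ge0$, the two expressions on the
right of (\ref{eq:main}) both equal $\Theta(\ent)$ for all $\ent$.

Lemma~\ref{lem:cavity} bounds the upper limit of the normalized entropy by
$\Theta(\ent)$. At $\ent=1$ this shows that the rate, which is never less than $R$,
converges to $R$. The area bound (\ref{eq:areabound}) therefore applies, and it gives
the matching lower bound.
\end{IEEEproof}

It was observed in \cite{MMRU} that tightness of the area bound forces the BP estimates
to be correct. Let $\mu_i\defas\E[X_i|Y]$, with $X_i=\pm1$, and let $\mu_i^{\BP,\ell}$ be
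the BP estimate of $\mu_i$ after $\ell$ iterations.

\begin{corollary}[BP Marginals over the BAWGNC]
Let $2\le l<r$ and consider the BAWGNC family. For all but countably many
$\ent\in(\ent^{\MAP},1)$,
\[
\lim_{\ell\to\infty}\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E\bigl[(\mu_i^{\BP,\ell}-\mu_i)^2\bigr]=0 .
\]
\end{corollary}

\begin{IEEEproof}
By \cite{GSV}, the derivative of $\frac1n\E H(X|Y)$ with respect to $\lambda$ is
$-1/(2\ln2)$ times the average MMSE. Hence this function is convex in $\lambda$. Its
limit $\Theta$ is then differentiable outside a countable set, and at the remaining
points the derivatives converge. At such a point above the threshold, the touching
argument of the previous proof shows that the average MMSE converges to the MMSE of
$\sfc\conv\sy^{\conv l}$, with $\sy$ formed from $\sx^{\BP}$. By density evolution this
is also the limiting mean-square error of BP. If the depth-$\ell$ neighborhood of $i$ is
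a tree, then $\mu_i^{\BP,\ell}$ is the conditional mean of $X_i$ given a part of $Y$. In
that case $\E[(\mu_i^{\BP,\ell}-\mu_i)^2]$ is the difference of the two mean-square
errors. The expected fraction of the other nodes tends to zero.
\end{IEEEproof}

\section{Conclusion}

Over the Gaussian channel, the MAP threshold and the conditional entropy of every
regular ensemble are given by the area under the BP GEXIT curve. They can therefore be
computed from ordinary density evolution alone.

We leave three questions open. The first is whether Theorem~\ref{theo:main} holds for
$l=3$ and $r\ge6$ on all unimodal channels. Gaussian noise entered only through
Step~2 of Lemma~\ref{lem:two} and through (\ref{eq:snr}). The second concerns the BSC,
for which the conclusion of Theorem~\ref{theo:moments} fails at small crossover
probability even without coding. The third is the existence of a smooth extended BP
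GEXIT curve, which our argument neither uses nor proves.

\appendices

\section{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

We follow the scheme of Aizenman, Sims and Starr \cite{ASS}, which was applied to sparse
inference problems in \cite{CKPZ} and, with unused sockets as below, to graphs with
prescribed degrees in \cite{CEGHR}. Step~3 is Montanari's pinning argument \cite{Mon08}.
The use of side observations to force concentration, as in Step~2, is also known, see
for instance \cite{BaP}. We choose side observations that keep all densities in $\cG$.

{\em The model.} Fix a BAWGNC density $\sg$ with $0<\lambda<\infty$, and let
$\sg^{\boxast0}=\Delta_\infty$. For $j\ge0$ put
\[
I_j(\sa)\defas H(\sa)-H(\sa\conv\sg^{\boxast j})=\sum_k\gamma_ka_k(1-g_k)^j .
\]
The numbers $1-g_k$ are positive and strictly decreasing, so the continuous functionals
$I_j$ separate densities. Fix $\varepsilon>0$. By compactness there are $J$ and
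$\varepsilon'>0$ such that
\begin{equation}\label{eq:separate}
\max_{j\le J}|I_j(\sa)-I_j(\sfb)|\le\varepsilon'\quad\Longrightarrow\quad
|\Phi(\sa;\sfc)-\Phi(\sfb;\sfc)|\le\varepsilon .
\end{equation}

In the model $\mathcal M(n,m,s)$, where $s=(s_0,\dots,s_J)$, the word $X$ is uniform on
$\F_2^n$. Each bit is observed through $\sfc$ and has $l$ sockets. There are $m$ checks
with $r$ half-edges each. A check reveals the parity of its bits. There are also $s_j$
{\em probes} of type $j$, with one half-edge each. Such a probe observes its bit through
$\sg^{\boxast j}$. Half-edges are attached to sockets by a uniformly random injection,
and the remaining sockets are {\em free}. Let $\cD$ consist of the graph and all
observations, and let $f(n,m,s)\defas H(X|\cD)$. By channel symmetry, all cosets of a
code have the same conditional entropy. So $f(n,nl/r,0)=\E H(X|Y)$.

Let $N$ be the blocklength of interest. Let $s_0,\dots,s_J$ be independent and uniform on
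$\{0,\dots,S-1\}$, where $S\defas\lceil N^{2/3}\rceil$. For $n\equiv N\pmod r$ with
$N^{7/8}\le n\le N$, put $m(n)\defas nl/r-\lceil N^{3/4}\rceil$. We show that, uniformly
in $n$,
\begin{equation}\label{eq:increment}
\E_s\bigl[f(n+r,m(n)+l,s)-f(n,m(n),s)\bigr]\le r\bigl(\Theta(\sfc)+\varepsilon\bigr)+o(1).
\end{equation}
This proves the lemma. Indeed, the increments telescope, $f\le n$, and each check or
probe changes $f$ by at most one bit.

Steps 1--3 concern the {\em base model} $\mathcal M(n,m(n)-l(r-1),s)$, whose entropy we
abbreviate by $f(s)$. It has at least $N^{3/4}$ free sockets for large $N$. Each free
socket defines a BSC, whose soft bit has the modulus of the posterior mean of the
corresponding bit (written as $\pm1$). Let $\nu$ be the uniform mixture of these BSCs.
It is a random density. Let $\bar\nu\defas\E[\nu|s]$. Then $\bar\nu$ is a mixture of bit
channels. A probe of type $j\ge1$ can be realized with $j-1$ auxiliary bits and $j$ uses
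of $\sg$. Hence $\bar\nu\in\cG$.

{\em Step 1: concentration of the entropy.} Let $h(\cD)$ be the entropy of the posterior.
We claim that, for each $s$,
\begin{equation}\label{eq:conc}
\E|h(\cD)-f(s)|=O(\sqrt N).
\end{equation}
Since $h(\cD)$ is a conditional mean of $-\log_2p(X|\cD)$, it suffices to show that this
variable has variance $O(N)$. Fix the graph. By symmetry we may assume $X=0$. The
variable is then a function of the independent half log-likelihood ratios $u_i$ of the
observations. Deleting observation $i$ changes it by
$\log_2(1+e^{-2v_i})-\log_2(1+e^{-2(u_i+v_i)})$, where $v_i$ is the extrinsic half
log-likelihood ratio. Any half log-likelihood ratio $v$ satisfies
$\Pr\{v<-t\}\le e^{-2t}$, so both terms have bounded second moments. The Efron--Stein
inequality gives conditional variance $O(N)$. Exchanging two sockets changes the
conditional mean by at most two bits. Exposing the edges one by one therefore shows that
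the conditional mean has variance $O(N)$ as well.

{\em Step 2: concentration of $\nu$.} Given $\cD$, one more probe of type $j$ at a
uniformly random free socket carries information $I_j(\nu)$. Hence
\[
\delta_j(s)\defas f(s)-f(s+e_j)=I_j(\bar\nu)\in[0,1].
\]
Probes are exchangeable and conditionally independent given $X$, so $\delta_j$ is
non-increasing in $s_j$. Add $b\defas\lceil N^{3/5}\rceil$ probes of type $j$ at random
free sockets, and call the enlarged data $\cD'$. By conditional independence,
\[
bI_j(\nu)\ge h(\cD)-\E[h(\cD')|\cD].
\]
By (\ref{eq:conc}), the right side is within $O(\sqrt N)$ in $L^1$ of
$f(s)-f(s+be_j)\ge b\,\delta_j(s+be_j)$. Since $I_j(\nu)$ has mean $\delta_j(s)$,
\[
\E|I_j(\nu)-I_j(\bar\nu)|=2\,\E\bigl(\delta_j(s)-I_j(\nu)\bigr)_+
\le2\bigl(\delta_j(s)-\delta_j(s+be_j)\bigr)+O(\sqrt N/b).
\]
The average of this bound over $s_j$ is $O(b/S+\sqrt N/b)=o(1)$. By (\ref{eq:separate})
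and $\bar\nu\in\cG$ we obtain, averaging also over $s$,
\begin{equation}\label{eq:Phinu}
\E\,\Phi(\nu;\sfc)\le\Theta(\sfc)+\varepsilon+o(1).
\end{equation}

{\em Step 3: decorrelation.} Choose $k\defas rl(r-1)$ distinct free sockets at random.
Given $\cD$, the relative entropy of the joint law of their bits with respect to the
product of the marginals has mean
\[
\sum_{i=0}^{k-1}\bigl(\delta_0(s)-\delta_0(s+ie_0)\bigr).
\]
The average of this over $s_0$ is at most $k^2/S=o(1)$. We use Pinsker's inequality and
the uniform continuity of entropy on a fixed alphabet. They show that, at an expected
cost of $o(1)$, these bits may be treated as conditionally independent in Step~4. As the
number of free sockets diverges, their reliabilities may also be treated as independent
samples from $\nu$.

{\em Step 4: the increment.} Let $\sy\defas\nu^{\boxast(r-1)}$. Attaching $l(r-1)$ checks
to $k$ random free sockets of the base model produces $\mathcal M(n,m(n),s)$. By Step~3,
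on average over $s$,
\[
f(n,m(n),s)-f(s)=-l(r-1)\,\E H(\nu^{\boxast r})+o(1).
\]
Now consider $\mathcal M(n+r,m(n)+l,s)$. Only a fraction $O(N^{-1/8})$ of its sockets is
not attached to checks. So with probability $1-o(1)$ the $rl$ sockets of the last $r$
bits are attached to distinct checks. Any two assignments of these sockets are related by
a bounded number of exchanges. Conditioning on this event therefore changes the entropy
by $o(1)$. The conditioned model is the base model together with $r$ new bits. Each new
bit has $l$ new checks, whose other half-edges go to random free sockets. A new bit adds
$H(\sfc)$ to the entropy. With independent inputs, its checks remove
$lH(\sy)+H(\sfc)-H(\sfc\conv\sy^{\conv l})$. Hence, on average over $s$,
\[
f(n+r,m(n)+l,s)-f(s)=r\,\E\bigl[H(\sfc\conv\sy^{\conv l})-lH(\sy)\bigr]+o(1).
\]
The difference of the last two displays is $r\,\E\Phi(\nu;\sfc)+o(1)$. Now
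(\ref{eq:increment}) follows from (\ref{eq:Phinu}).

\section{Proof of Lemma~\ref{lem:calculus}}\label{app:calculus}

(a) Let $C\defas(l-1)(r-1)-1$ and $e(t)\defas1-P'(t)=(1-t)^{r-2}(1+Ct)$. This function is
log-concave, with $e(0)=1$, $e'(0)>0$ and $e(1)=0$. So it crosses the level one at a
single point $t_*\in(0,1)$ and decreases from there on. This gives the first claim. Next,
\[
e''(t)=(r-2)(1-t)^{r-4}\bigl[(r-3)(1+Ct)-2C(1-t)\bigr].
\]
The bracket increases with $t$, so $P'''$ changes sign at most once, from positive to
negative. The function $\phi(t)\defas tP'(t)-2P(t)$ has $\phi(0)=\phi'(0)=0$ and
$\phi''(t)=tP'''(t)$. Hence $\phi$ first increases and then decreases, where either phase
may be empty. Since $P(1)=R>0$, $P$ has a unique positive zero $t_1$, and
$\phi(t_1)\ge0$. Thus $(P/t^2)'=\phi/t^3\ge0$ on $(0,t_1]$.

(b) Let $t=a/r<1$ and $\vartheta\defas(l-1)a/(l+(l-1)a)$. Then
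\[
rP(t)=a-l+\bigl(l+(l-1)a\bigr)(1-t)^r\Bigl(1+\frac{\vartheta t}{1-t}\Bigr).
\]
The claim is therefore equivalent to
\[
\ln\Bigl(1+\frac{\vartheta t}{1-t}\Bigr)=\sum_{j\ge1}\frac{1-(1-\vartheta)^j}j\,t^j
\le\sum_{j\ge1}\frac a{j+1}\,t^j .
\]
We have $1-\vartheta\ge1/(1+a)$, and $(1-(1+a)^{-j})/a$ decreases in $a$. For $a\ge5/4$
it thus suffices that $(1-(4/9)^j)/j\le5/(4(j+1))$. This is clear for $j\ge4$ and is
checked directly for $j\le3$. The case $a=r$ follows by continuity. For $l=3$ it is also
enough that $\vartheta/(1-t)\le a/2$, that is, $(1-a/r)(3+2a)\ge4$. The left side is
concave in $a$, and for $r\ge6$ the inequality holds at $a=0.83$ and at $a=5/4$.

(c) Let $w_K\defas\binom{2K}K4^{-K}$, so that $\kappa_K=2Kw_K$. We use the Wallis bounds
$1/(\pi(K+\frac13))\le w_K^2\le1/(\pi(K+\frac14))$, which also give
$\kappa_K\le2\sqrt{K/\pi}$. Since $\gamma_k\kappa_k\ln2=w_{k-1}-w_k$, we have
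$\ln2\sum_{k>K}\gamma_k\kappa_k=w_K$. Further,
\[
\Gamma_K\defas\ln2\sum_{k>K}\gamma_k=\int_0^1\frac{t^{2K}}{1+t}\,\de t,\qquad
\frac1{4K+1+\frac1{2K+2}}\le\Gamma_K\le\frac1{4K+1},
\]
by Jensen's inequality and by $1+t\ge2\sqrt t$. For $\kappa_K\le w\le\kappa_{K+1}$,
\[
G(w)\defas w\sum_k\gamma_k(\kappa_k-w)_+=\frac{w\,(w_K-w\Gamma_K)}{\ln2}
\le\frac{w_K^2}{4\Gamma_K\ln2}.
\]
For $K=1$ we have $\Gamma_1=\ln2-\frac12$, and the bound is less than $0.467$. For
$K\ge2$ it is at most $(1+\frac1{54})/(\pi\ln2)<0.468$. The function $G$ is concave on
each of these intervals, so the lower bound need only be checked at the points
$\kappa_K$. We have $G(1)=1/\ln2-1>0.44$ and $G(3/2)>0.45$. For $K\ge3$,
\[
G(\kappa_K)=\frac{2Kw_K^2(1-2K\Gamma_K)}{\ln2}
\ge\frac{2K(2K+1)}{\pi\ln2\,(4K+1)(K+\frac13)}\ge\frac{0.96}{\pi\ln2}>0.44 .
\]

\end{document}
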